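# Paying for Context: The Sampling Cost of Leave-One-Out Resets in Jump Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a repeated-reset jump diffusion, reset destinations can be drawn from the full posterior or from the leave-one-out (LOO) posterior without changing the marginals (Wald, 2026). We show that the two choices can have exponentially different costs after discretization. We study the frozen-coefficient sampler for sequences of length $L$, with exact posteriors, full-posterior drift, reset rate $1/(1-t)$, and cutoff $1-L^{-\nu}$ for a fixed $\nu\ge6$. Consider binary data with antipodal embeddings and order-$1/2$ Rényi entropy at most $H$, where $C\log^2L\le H\le L\log2$. For any fixed total variation accuracy, the worst-case number of network evaluations with LOO resets lies between $cLH$ and $CLH\log^2L$. The lower bound holds for every deterministic time grid. Over all binary laws, the cost is $\Theta(L^2\log^2L)$, the order of the squared expected number of resets. With full-posterior resets, $O(H^2\log^2L)$ evaluations suffice. Both upper bounds hold for every fixed vocabulary and injective embedding.

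## 1 Introduction

A diffusion sampler for discrete data saves computation by updating many positions with one network evaluation. In a jump diffusion, these updates combine continuous motion with resets to token embeddings. If a reset ignores the current state of its own position, context can overwrite an earlier mistake. We ask how many evaluations such resets require.

Let $Y=(Y_1,\ldots,Y_L)$ be a token sequence and $X_t$ its noisy embedding. The two candidate destination laws at position $i$ are

$$
p_{i,t}(a\mid x)=\mathbb P(Y_i=a\mid X_t=x),\qquad
q_{i,t}(a\mid x_{-i})=\mathbb P(Y_i=a\mid X_{-i,t}=x_{-i}).
$$

Under existence and uniqueness assumptions, Wald (2026, Proposition 3.2) proves that both give the prescribed marginals when the drift uses $p_{i,t}$. That result concerns continuous time. The accompanying sampler freezes predictions on each grid interval, and no bound on its error is given.

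There are reasons to hope that freezing is cheap. LOO samplers for uniform discrete diffusion need a number of steps governed by the dependence in the data (Dmitriev et al., 2026b; Wainwright, 2026). Gaussian diffusion admits bounds in terms of entropy (Aghapour et al., 2026). On the other hand, simultaneous Gibbs updates are known to be biased (De Sa et al., 2016). Appendix A discusses this work. We determine whether a good grid can make this bias harmless for LOO resets, and find that it cannot do so cheaply.

Our results use exact posteriors, full-posterior drift, reset rate $1/(1-t)$, and cutoff $1-L^{-\nu}$. Our contributions are:

- A lower bound of $cLH$ evaluations for LOO resets on binary data with Rényi entropy at most $H$, where $C\log^2L\le H\le L\log 2$. It holds for $\nu\ge6$ and antipodal embeddings, even if the grid is chosen for the data law.
- An upper bound of $CLH\log^2L$. Without an entropy constraint, the two bounds sharpen to $\Theta(L^2\log^2L)$.
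- An upper bound of $CH^2\log^2L$ for full-posterior resets. On the same data, one reset rule can therefore need $O(\log^6L)$ evaluations and the other $\Omega(L\log^2L)$.

## 2 Conditional paths and frozen predictions

### 2.1 The repeated-reset bridge

Let $\mathcal V$ be a finite vocabulary with at least two tokens, let $e:\mathcal V\to\mathbb R^d$ be injective, and let $Y\sim\mu$ on $\mathcal V^L$. Write $E(y)=(e(y_1),\ldots,e(y_L))$, and write $D(y,y')$ for Hamming distance.

Given $Y$, the coordinates of $X_t$ are independent. Each starts at zero, follows a Brownian bridge toward $e(Y_i)$ with diffusion coefficient $\sigma>0$, and resets to $e(Y_i)$ at rate $1/(1-t)$. By Wald (2026, Proposition B.2), its density for $0<t<1$ and $Y_i=a$ is

$$
\ell_t(x\mid a)=(1-t)\,\mathcal N(x;te(a),v_tI)+t\int_0^1\mathcal N(x;e(a),v_tzI)\,dz,
\qquad v_t=\sigma^2t(1-t). \tag{1}
$$

We define both posteriors by Bayes' rule with these densities. At $t=0$, they equal the law of $Y_i$. The possible singularities of (1) lie at the embeddings, which our samplers avoid almost surely at positive grid times. Likelihood completion reads $p_{i,t}(a\mid x)\propto q_{i,t}(a\mid x_{-i})\ell_t(x_i\mid a)$, so one evaluation provides both posteriors.

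### 2.2 Two samplers

Take a deterministic grid $0=t_0<\cdots<t_M=T<1$ and start from $x=0$. For a step $[s,r]$, put $\delta=(r-s)/(1-s)$ and draw independent uniform variables $U_i$ on $(0,1)$. Set

$$
S=\{i:U_i>1-\delta\},\qquad \alpha_i=\max\{U_i,1-\delta\},\qquad m_i=\sum_ap_{i,s}(a\mid x)e(a).
$$

Positions in $S$ are reset. For these positions, draw independent destinations $A_i$ and let $z_i=e(A_i)$. For the others, let $z_i=x_i$. With independent standard Gaussian vectors $g_i$, update

$$
x_i'=\alpha_iz_i+(1-\alpha_i)m_i+\sigma\sqrt{(1-r)(1-\alpha_i)}\,g_i. \tag{2}
$$

At time $T$, decode each position to its nearest embedding.

The **LOO sampler** draws $A_i\sim q_{i,s}(\cdot\mid x_{-i})$. The **full sampler** draws $A_i\sim p_{i,s}(\cdot\mid x)$. Each uses $M$ evaluations.

**Remark 2.1 (Relation to the original algorithm).** The LOO sampler is Algorithm 2 of Wald (2026) with completed drift and an exact predictor. There $\alpha_i=(1-r)/(1-\tau_i)$, where $\tau_i$ is the last reset time in the step, or $s$ if there is none. This variable has the law specified above. Since our grids are arbitrary, a shared bridge and reset clock such as $t^2$ is covered by a time change. With $A_i=Y_i$ and $m_i=e(Y_i)$, equation (2) is the exact transition of the conditional path.

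Write $\delta_j$ for the value of $\delta$ on $[t_j,t_{j+1}]$, and put $\Lambda=-\log(1-T)$. Then

$$
\sum_j\delta_j\le\sum_j-\log(1-\delta_j)=\Lambda .
$$

The continuous-time process makes $L\Lambda$ resets in expectation.

## 3 The cost of contextual resets

### 3.1 Lower and upper bounds

We measure the size of the data law by its Rényi entropy of order $1/2$,

$$
\mathsf H(\mu)=2\log\sum_y\sqrt{\mu(y)}.
$$

It lies between the Shannon entropy and the logarithm of the support size.

Fix $\varepsilon\in(0,1)$ and $T=1-L^{-\nu}$. Let $N_{\rm LOO}(L,H)$ be the least $M$ such that every $\mu$ with $\mathsf H(\mu)\le H$ has a grid of at most $M$ steps on which the LOO sampler has total variation error at most $\varepsilon$. The grid may depend on $\mu$. Define $N_{\rm full}(L,H)$ in the same way. Constants $c,C>0$ may depend on $\varepsilon,\nu,\sigma,\mathcal V,e$, but not on $L$, $H$, $\mu$, or the grid.

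**Theorem 3.1 (Lower bound for every grid).** *Let $\mathcal V=\{0,1\}$, $e(1)=-e(0)=v\ne0$, and $\nu\ge6$. For all sufficiently large $L$,*

$$
N_{\rm LOO}(L,H)\ge cLH\qquad\text{if }C\log^2L\le H\le L\log2.
$$

*Moreover, $N_{\rm LOO}(L,L\log2)\ge cL^2\log^2L$.*

**Theorem 3.2 (Upper bounds).** *Fix any vocabulary, injective embedding, and $\nu>0$. For all sufficiently large $L$ and $\log L\le H\le L\log|\mathcal V|$,*

$$
N_{\rm LOO}(L,H)\le CLH\log^2L,\qquad N_{\rm full}(L,H)\le CH^2\log^2L.
$$

*These bounds are attained by grids that do not depend on $\mu$.*

The proofs are in Appendices C and D. They do not need well-posedness of the continuous-time marginal process.

**Remark 3.3 (Two extremes).** Consider the setting of Theorem 3.1. For $H=L\log2$, all binary laws are allowed, and $N_{\rm LOO}=\Theta((L\Lambda)^2)$. For $H=C\log^2L$, the LOO sampler needs $\Omega(L\log^2L)$ evaluations, while the full sampler needs $O(\log^6L)$.

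### 3.2 A law that remembers collisions

At late times, LOO resets behave like Gibbs updates. Two resets in one step can each respect a constraint and jointly violate it. We call this a collision. Later resets might repair the violation, so a lower bound for every grid must make it persist.

**Example 3.4 (Blocks and flags).** Let $L$ be large and let $k$ be an integer with $2\le k\le L/10$. Write $y=(w,f)$. The string $f$ consists of $F=2\lceil L/4\rceil$ *flags*, grouped into pairs, and $w$ has length $n=L-F$.

Let $B\ge1$ be the largest integer with $2^{B+1}k\le n-3$. Divide $w$ into one triple, blocks of lengths $N_b=2^bk$ for $1\le b\le B$, and remaining positions. Note that $N_B>(n-3)/4\ge L/9$. Let $G$ be the set of $w$ for which

- the three bits of the triple are not all equal;
- each block contains $k-1$ or $k$ ones;
- all remaining positions are zero.

Call $(w,f)$ *valid* if $w\in G$ and $f=0$. Put $\psi(00)=0$, $\psi(11)=1$, and $\psi(01)=\psi(10)=2$. Define

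$$
\Phi(w,f)=4D(w,G)+\sum_{\text{pairs}}\psi(f_{\text{pair}})-3\cdot\mathbf 1\{w\notin G,\ f\ne0\},
$$

$$
\mu_{L,k}(y)\propto\omega^{\Phi(y)},\qquad\omega=L^{-4}.
$$

**Proposition 3.5 (Persistent errors).** *There are absolute constants $c_0,C_0>0$ such that the following holds for the embeddings of Theorem 3.1, all sufficiently large $L$, and all $2\le k\le L/10$.*

1. *We have $\mathsf H(\mu_{L,k})\le C_0k\log^2L$, and invalid strings have total probability at most $2L^{-3}$.*
2. *Suppose $6\log L\le\Lambda\le\log^2L$. On every grid with $M\le kL\log^2L$, the LOO sampler outputs an invalid string with probability at least $c_0$.*

Appendix C gives the proof, whose mechanism is as follows. A block loses a one at rate of order $k$. Each of its zeros then has an incentive to fill the vacancy, and two may do so together. A step of size $\delta$ is tested by a block of length about $\min\{L,1/\delta\}$. The triple handles very long steps. Once $w\notin G$, the flags switch on, and the two flags of a pair support each other even after $w$ is repaired.

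### 3.3 Entropy controls collisions

The next estimate shows why the same product $LH$ appears in the upper bound. For a channel $W$, the Bhattacharyya coefficient of two inputs is $\int\sqrt{dW_a\,dW_{a'}}$.

**Proposition 3.6 (Simultaneous LOO resets).** *Let $X$ be obtained from $Y\sim\mu$ by independent uses of a channel whose Bhattacharyya coefficients for distinct inputs are at most $\rho<1$. Independently, let $S$ contain each position with probability $\delta\le1/2$, independently across positions. Then*

$$
\mathbb E\,\mathrm{TV}\Big(\mathbb P(Y_S\in\cdot\mid X_{S^c}),\ \bigotimes_{i\in S}\mathbb P(Y_i\in\cdot\mid X_{-i})\Big)
\le\frac{4L\delta^2\,\mathsf H(\mu)}{1-\rho}.
$$

The proof is in Appendix D.2.

## 4 Conclusion

Marginal preservation for LOO resets does not extend to equal sampling cost. In the setting of Theorem 3.1, frozen LOO resets need order $LH$ evaluations up to a factor $\log^2L$, and order $L^2\log^2L$ over all binary laws. The cost comes from the reset rule. An exact LOO predictor can also run the full sampler, because completion needs no further evaluation.

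**Limitations and future work.** Our bounds are asymptotic and worst-case, and they assume exact predictors. They do not conflict with the empirical gains of learned LOO models. The lower bound does not cover earlier cutoffs, schedules that switch resets off, raw LOO drift, or grids that react to the sampled clocks and states. For small $H$, a factor $\log^2L$ remains between the LOO bounds. We do not claim that the bound for the full sampler is sharp, so the theorems separate the two samplers asymptotically only when $H=o(L/\log^2L)$.

## A Extended related work

**LOO samplers in discrete diffusion.** Gourevitch et al. (2026) relate the LOO posterior to the denoiser in uniform diffusion and use it in a predictor-corrector sampler. Dmitriev et al. (2026b) prove that $\widetilde O(\mathrm{DTC}/\varepsilon)$ steps suffice for LOO samplers under uniform and remasking noise, where DTC is the dual total correlation. Wainwright (2026) obtains related bounds for product references. Those samplers combine the LOO prediction with the current local state. Since $\mathrm{DTC}\le\mathsf H$, Theorem 3.1 excludes such a guarantee for the reset sampler studied here. Dmitriev et al. (2026a) prove an algorithmic lower bound showing that a $\tau$-leaping scheme for uniform diffusion does not adapt to low-dimensional structure. Our bound concerns a different sampler and becomes quadratic in $L$.

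**Stale Gibbs updates.** De Sa et al. (2016) show that asynchronous Gibbs updates can produce a state of probability zero. The two-level blocks in Example 3.4 scale up that observation. Their positive results, and those of Daskalakis et al. (2018), control the bias under weak dependence. We add blocks at all scales and flags that preserve errors, and we transfer the resulting bound to the continuous sampler on an arbitrary grid.

**Entropy bounds.** Aghapour et al. (2026) bound the discretization error of Gaussian diffusion by $\mathsf H^2/M$, up to endpoint factors. We take from them the use of order-$1/2$ Rényi entropy and a grid that is uniform in log signal-to-noise ratio. Our bound for the full sampler is an analogue of theirs for repeated resets. The conditional path, the sampler, and the completion formula used here are from Wald (2026).

## B States near the embeddings

### B.1 Separating the Gaussian noise

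Write $x_i=\bar x_i+n_i$, with both terms initially zero, and split (2) as

$$
\bar x_i'=\alpha_i\bar z_i+(1-\alpha_i)m_i,\qquad
n_i'=\mathbf 1\{i\notin S\}\alpha_in_i+\sigma\sqrt{(1-r)(1-\alpha_i)}\,g_i. \tag{3}
$$

Here $\bar z_i=e(A_i)$ for $i\in S$, and $\bar z_i=\bar x_i$ otherwise.

Given all clock variables $U$, the vector $n_i$ at grid time $t$ is centered Gaussian with covariance at most $\sigma^2(1-t)I$. This is immediate after a reset. Without a reset, it follows by induction from $\alpha_i^2(1-s)+(1-r)(1-\alpha_i)=1-r$. Hence

$$
\mathbb P(|n_i|\ge u)\le2d\exp\Big(-\frac{u^2}{2d\sigma^2(1-t)}\Big). \tag{4}
$$

### B.2 Posteriors at decodable states

**Lemma B.1.** *Let $\mu(y)>0$ and $0<\beta\le1$. Suppose $\ell_t(x_i\mid a)\le\beta\ell_t(x_i\mid y_i)$ for all $i$ and $a\ne y_i$. Put*

$$
R_\beta(y)=\sum_{y'\ne y}\frac{\mu(y')}{\mu(y)}\beta^{D(y,y')/2}.
$$

*Then, for every $i$,*

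$$
1-p_{i,t}(y_i\mid x)\le R_\beta(y),\qquad
\mathrm{TV}\big(q_{i,t}(\cdot\mid x_{-i}),\mu(\cdot\mid y_{-i})\big)\le R_\beta(y).
$$

*Proof.* Given $x$, the posterior odds of $y'$ against $y$ are at most $\beta^{D(y,y')}\mu(y')/\mu(y)$. This gives the first bound.

If $y'_{-i}\ne y_{-i}$, then $D(y_{-i},y'_{-i})\ge D(y,y')/2$. Given $x_{-i}$, the event $Y_{-i}\ne y_{-i}$ therefore has probability at most $R_\beta(y)$. On its complement, $Y_i$ has conditional law $\mu(\cdot\mid y_{-i})$. ∎

## C Proof of the lower bound

Until the proof of Theorem 3.1, take $\mu=\mu_{L,k}$ and a grid as in Proposition 3.5(2). In particular, $M\le L^3$. All $o(1)$ terms are uniform in $k$ and the grid.

### C.1 Mass and entropy

*Proof of Proposition 3.5(1).* The function $\Phi$ vanishes on valid strings. It is at least $D(w,G)$ plus the number of nonzero flag pairs. For $0<u<1$, it follows that

$$
|G|\le\sum_yu^{\Phi(y)}\le|G|(1+u)^n(1+3u)^{F/2}\le|G|e^{2Lu}.
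$$

Taking $u=\omega$ shows that valid strings have mass at least $e^{-2L\omega}\ge1-2L^{-3}$. Taking $u=\sqrt\omega$ gives $\mathsf H(\mu)\le\log|G|+4/L$. Finally,

$$
\log|G|\le\log6+\sum_{b=1}^B\log\Big(2\binom{2^bk}{k}\Big)
\le\log6+\sum_{b=1}^B\big(\log2+k+kb\log2\big).
$$

Since $B\le\log_2L$, the entropy bound follows. ∎

We will also use that changing one bit changes $\Phi$ by at most seven.

### C.2 A discrete chain

Consider the following *ideal chain* on $\{0,1\}^L$. In step $j$, select each position independently with a deterministic probability $2\theta_j\le1/2$. Simultaneously, give each selected position the value that minimizes $\Phi$ with the other old values fixed. Resolve ties by independent fair coins.

**Lemma C.1 (Invalidity persists).** *From any invalid state, and after any fixed sequence of steps, the ideal chain is invalid with probability at least $1/4$.*

*Proof.* First suppose some flag pair $(f_1,f_2)$ is nonzero. A selected flag whose partner is one becomes one. Indeed, $\psi(11)<\psi(01)$, and $f\ne0$ for either choice. At every state,

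$$
\mathbb E[f_1'+f_2'\mid y]\ge(1-2\theta_j)(f_1+f_2)+2\theta_j(f_2+f_1)=f_1+f_2.
$$

The final sum thus has expectation at least one and is at most two. It is nonzero with probability at least $1/2$.

Now suppose $f=0$ and $w\notin G$. If no position is ever selected, the state stays invalid. Otherwise, consider the first step with a selection. By symmetry, it selects a flag with probability at least $F/L\ge1/2$. That flag becomes one, since this changes $\Phi$ by $2-3<0$. The first case then applies. ∎

**Lemma C.2 (Collisions occur).** *Run the ideal chain from a valid state for at most $M$ steps, and suppose $\Theta=\sum_j\theta_j\ge2$. It visits an invalid state with probability at least $c\min\{1,kL\Theta^2/M\}$, where $c>0$ is absolute.*

*Proof.* While the state is valid, a selected bit flips with probability $1/2$ if its flip alone preserves validity. Otherwise it stays fixed.

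Call a block *low* if it has $k-1$ ones and *high* if it has $k$. In a low block, each of the $u=N_b-k+1$ zeros flips with probability $\theta_j$. In a high block, each of the $k$ ones does so. Two or more flips in one block make the state invalid.

Run these block rules separately, using the same randomness as the ideal chain, and kill a block at its first multiple flip. The block processes are independent. If block $b$ is killed with probability $\pi_b$, the ideal chain becomes invalid with probability at least

$$
1-\prod_b(1-\pi_b)\ge\tfrac12\min\Big\{1,\sum_b\pi_b\Big\}. \tag{5}
$$

For $N\ge2$, we have

$$
\mathbb P(\mathrm{Bin}(N,\theta)\ge2)\ge c_1\min\{1,N\theta\}^2,\qquad c_1=\tfrac1{12}. \tag{6}
$$

For $N\theta\le1$, this follows from the probability of exactly two successes. For larger $\theta$, it follows by monotonicity.

If some $\theta_j>1/k$, then $\pi_1\ge c_1$ by (6). By (5), we may therefore assume that $\theta_j\le1/k$ for all $j$ and $\pi_b<c_1/4$ for all $b$.

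Fix a block. Let $P_j^-$ and $P_j^+$ be the probabilities that it is alive and low, or alive and high, before step $j$. Put $\phi_j=(1-\theta_j)^u$ and $P_*=k/(12u)$.

**Claim.** We have $P_j^-\ge P_*\big(1-\prod_{l<j}\phi_l\big)$.

*Proof of the claim.* The initial case is trivial. Since $(1-\theta_j)^{k-1}\ge1/3$,

$$
P_{j+1}^-\ge\phi_jP_j^-+\tfrac13k\theta_jP_j^+.
$$

If $P_j^+\ge1/4$, then $u\theta_j\ge1-\phi_j$ gives $P_{j+1}^-\ge\phi_jP_j^-+(1-\phi_j)P_*$. The induction continues.

If $P_j^+<1/4$, then $P_j^->1/2$. By (6) and $\pi_b<c_1/4$, this forces $u\theta_j<1$. Thus $\phi_j\ge1/4$ and $P_{j+1}^-\ge1/8\ge P_*$. This proves the claim.

Let $\mathcal J=\{j:\sum_{l<j}\theta_l\ge1/2\}$. Since $\theta_j\le1/4$, we have $\sum_{j\in\mathcal J}\theta_j\ge\Theta/2$. Since $u\ge3$, the claim gives $P_j^-\ge P_*/2$ on $\mathcal J$. Using (6) and $N_b/2\le u\le N_b$, we obtain

$$
\pi_b\ge c\,\frac{k}{N_b}\sum_{j\in\mathcal J}\min\{1,N_b\theta_j\}^2.
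$$

Sum over $b$ and keep one block for each $j$. If $\theta_j\le1/N_B$, keep $b=B$, for which $N_B\ge L/9$. Otherwise, $\theta_j\le1/k$ ensures that some block satisfies $1\le N_b\theta_j\le2$, and we keep that block. Hence

$$
\sum_b\pi_b\ge ck\sum_{j\in\mathcal J}\theta_j\min\{1,L\theta_j\}.
$$

If the steps in $\mathcal J$ with $\theta_j\ge1/L$ have total size at least $\Theta/4$, the right side is bounded below by a constant. Otherwise, the other steps in $\mathcal J$ have total size at least $\Theta/4$. Cauchy–Schwarz then gives the lower bound $ckL\Theta^2/M$. Apply (5). ∎

### C.3 Reducing the sampler to the discrete chain

**Lemma C.3.** *Fix an index $J$ with $1-t_J\le L^{-5}$. Start the ideal chain from the sampler's decoded string at $t_J$, and use $2\theta_j=\min\{\delta_j,1/2\}$ for $j\ge J$. The two processes can be coupled so that all later decoded strings agree with probability $1-o(1)$.*

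*Proof.* Let $\xi_i,\bar\xi_i,\bar m_i$ be the inner products of $x_i,\bar x_i,m_i$ with $v/|v|^2$. The decoded token is $\hat y_i=\mathbf 1\{\xi_i>0\}$. Put $\gamma=L^{-5/4}$, and call $t$ *late* if $1-t\le L^{-3}$. Generate destinations as $A_i=\mathbf 1\{V_i<q_{i,s}(1\mid x_{-i})\}$, using fresh uniform variables $V_i$ in each step.

**Claim 1.** With probability $1-o(1)$, all of the following hold.

- **(a)** At every late grid time, $|\xi_i-\bar\xi_i|\le\gamma/2$ for every $i$.
- **(b)** Every position is reset in some step ending at a late time no later than $t_J$.
- **(c)** Every step that resets position $i$ ends with $|\bar\xi_i'|\ge\gamma$.
- **(d)** No variable $V_i$ used in a reset lies within $2\omega$ of $\{0,1/2,1\}$.

*Proof of Claim 1.* By (4), event (a) fails with probability at most $2dLM\exp(-c\sqrt L)$. A fixed position violates (b) with probability at most $L^{-5}/L^{-3}=L^{-2}$. Event (d) fails with probability at most $8\omega L\Lambda$.

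For (c), put $\zeta=2A_i-1$. After a reset,

$$
\zeta\bar\xi_i'=U_i+(1-U_i)\zeta\bar m_i\ge2U_i-1. \tag{7}
$$

This is at least $1/2$ if $\delta\le1/4$ or $\zeta\bar m_i\ge1/2$. Otherwise it is affine in $U_i$ with slope at least $1/2$. Since $U_i$ is independent of $(\zeta,\bar m_i)$, the failure probability for this position and step is at most $4\gamma$. At most $4\Lambda$ steps have $\delta>1/4$. Thus (c) fails with probability at most $16\gamma L\Lambda=o(1)$.

**Claim 2.** Assume (a)–(c). From $t_J$ onward, each step replaces $\hat y_i$ by $A_i$ if $U_i>\max\{1-\delta,1/2\}$, and retains $\hat y_i$ otherwise.

*Proof of Claim 2.* Suppose $|\bar\xi_i|\ge\gamma$ at a late time. Then $\xi_i$ has the same sign and $|\xi_i|\ge\gamma/2$. Comparing corresponding Gaussian components in (1) gives

$$
\frac{\ell_t(x_i\mid1-\hat y_i)}{\ell_t(x_i\mid\hat y_i)}
\le\exp\Big(-\frac{2|\xi_i||v|^2}{\sigma^2(1-t)}\Big)
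\le\beta:=\exp\big(-|v|^2L^{7/4}/\sigma^2\big). \tag{8}
$$

One bit changes $\Phi$ by at most seven, so the LOO odds lie in $[\omega^7,\omega^{-7}]$ for every context. Completion yields $|\bar m_i-\operatorname{sign}\xi_i|\le2\beta\omega^{-7}<\gamma$.

Without a reset, (3) therefore preserves both the sign of $\bar\xi_i$ and the inequality $|\bar\xi_i|\ge\gamma$. Together with (b) and (c), this proves that inequality for every position from $t_J$ onward.

A reset to the current token preserves the sign. A reset to the other token gives

$$
2U_i-1\le\zeta\bar\xi_i'<2U_i-1+\gamma .
$$

By (c), the sign changes exactly when $U_i>1/2$. This proves Claim 2.

From $t_J$ onward, (8) holds at all positions. Moreover,

$$
R_\beta(\hat y)\le(1+\omega^{-7}\sqrt\beta)^L-1\le\omega.
$$

By Lemma B.1, $q_{i,s}(1\mid x_{-i})$ is within $\omega$ of $\mu(1\mid\hat y_{-i})$. Since $\Phi$ is integer-valued, the latter is within $\omega$ of the ideal chain's probability of choosing one, which belongs to $\{0,1/2,1\}$.

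Drive the ideal chain by the same $U_i$ and $V_i$. Claim 2 and (d) show that the strings agree. ∎

### C.4 Long steps

A long step may start before the coordinates are decodable. The triple lets us treat any starting state.

**Lemma C.4.** *If $\delta_j>1/4$ and $1-t_{j+1}\le L^{-5}$, the decoded string at $t_{j+1}$ is invalid with probability at least $12^{-3}-o(1)$.*

*Proof.* Fix the state $x$ at $t_j$ and label the triple $1,2,3$. Sum the posterior weights over all other tokens, omitting the three local likelihood factors. The six nonconstant patterns then have a common weight $W$, and the two constant patterns have a common weight $W'$. Making the triple constant increases $\Phi$ by at least $4-3$, so $0<W'\le W$.

Put $\kappa=1-W'/W$. Let $r_i$ be the local likelihood of one divided by the sum of the two local likelihoods, with $r_i=1/2$ at time zero. For $\{i,l,l'\}=\{1,2,3\}$,

$$
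\frac{q_{i,t_j}(0\mid x_{-i})}{q_{i,t_j}(1\mid x_{-i})}
=\frac{1-\kappa(1-r_l)(1-r_{l'})}{1-\kappa r_lr_{l'}}.
$$

If two of $r_1,r_2,r_3$ are at least $1/2$, all three ratios are at least $1/2$. Otherwise the symmetric statement holds. Thus some token $a$ has LOO probability at least $1/3$ at all three positions.

With probability at least $12^{-3}$, all three positions have $U_i>3/4$ and destination $a$. By (7) and (4), they then decode to $a$, except on an event of probability $o(1)$. ∎

### C.5 Proofs of Proposition 3.5(2) and Theorem 3.1

*Proof of Proposition 3.5(2).* Suppose some step $j$ satisfies the hypotheses of Lemma C.4. Lemma C.3 with $J=j+1$ and Lemma C.1 show that the output is invalid with probability at least $12^{-3}/4-o(1)$.

Otherwise, let $J$ be the first index with $1-t_J\le L^{-5}$. Then $\delta_j\le1/4$ for all $j\ge J-1$, so $1-t_J\ge\frac34L^{-5}$. Since $\delta\ge-\frac34\log(1-\delta)$ on $[0,1/4]$,

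$$
\Theta=\frac12\sum_{j\ge J}\delta_j\ge\frac38\log\frac{1-t_J}{1-T}\ge\frac13\log L.
$$

Hence $kL\Theta^2/M\ge1/9$. From any starting string, Lemmas C.1 and C.2 show that the ideal chain ends invalid with probability bounded below by an absolute constant. Lemma C.3 transfers this to the sampler. ∎

*Proof of Theorem 3.1.* Choose an integer $g$ with $(1-c_0)^g<(1-\varepsilon)/2$, and put $L'=\lfloor L/g\rfloor$. Take $g$ independent copies of $\mu_{L',k}$, and set unused positions to zero. Posteriors in one copy depend only on that copy, so the sampler runs independently on the copies. For large $L$, we have $6\log L'\le\Lambda\le\log^2L'$.

If $M\le kL'\log^2L'$, some output copy is invalid with probability greater than $(1+\varepsilon)/2$. Under the data law, this event has probability $o(1)$. The total variation error therefore exceeds $\varepsilon$.

Rényi entropy is additive over independent copies. For the first assertion, take $k=\lfloor H/(C_0g\log^2L)\rfloor$. The assumed range of $H$ gives $2\le k\le L'/10$, and $kL'\log^2L'\ge cLH$. For the second assertion, take $k=\lfloor L'/10\rfloor$. ∎

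## D Proof of the upper bounds

Assume $\mathsf H(\mu)\le H$ and $H\ge1$. Put

$$
\Delta=\min_{a\ne a'}|e(a)-e(a')|,\qquad e_{\max}=\max_a|e(a)|,\qquad o_t=\frac t{1-t}.
$$

We write $\operatorname{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use its joint convexity, data processing, and the standard inequalities

$$
\mathrm{TV}^2\le\operatorname{Hel}^2\le\min\{2\,\mathrm{TV},\mathrm{KL},\chi^2\}.
$$

We also use Hellinger subadditivity (Jayram, 2009; Foster et al., 2024). If two Markov chains have the same initial law, kernels $P_j$ and $K_j$, and path laws $P$ and $K$, then

$$
\operatorname{Hel}^2(P,K)\le C\sum_j\mathbb E_P\operatorname{Hel}^2\big(P_j(X_j,\cdot),K_j(X_j,\cdot)\big) \tag{9}
$$

for an absolute constant $C$.

### D.1 The distance between posterior samples

**Lemma D.1.** *Let $\rho_t$ be the largest Bhattacharyya coefficient of (1) over distinct tokens. Then $1-\rho_t\ge ct$ and $\rho_t\le\exp(-co_t)$.*

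*Proof.* Under (1), the mean is $t(2-t)e(a)$, and the second moment is at most $(2e_{\max}^2+d\sigma^2)t$. For distinct tokens with coefficient $\rho$, Cauchy–Schwarz gives

$$
t^2\Delta^2\le\Big(\int|x|\,|\ell_t(x\mid a)-\ell_t(x\mid a')|\,dx\Big)^2
\le8(1-\rho)(2e_{\max}^2+d\sigma^2)t.
$$

This proves the first bound. It also proves the second for $t$ bounded away from one.

For $t$ near one, the law (1) puts mass at most $\tau=2d\exp(-c/(1-t))$ outside the open ball of radius $\Delta/2$ about $e(a)$. These balls are disjoint. Applying Cauchy–Schwarz on one ball and its complement gives $\rho_t\le2\sqrt\tau$, which finishes the proof. ∎

**Lemma D.2.** *Fix a set $S$, and let $Y,Y'$ be conditionally independent posterior samples given $X_{S^c,t}$. Then $\mathbb ED(Y,Y')\le|S|+CH/o_t$. If $S=\varnothing$, then $\mathbb ED(Y,Y')^2\le CH^2/o_t^2$.*

*Proof.* Let $W_y$ be the density of $X_{S^c,t}$ given $Y=y$. The mixture density is at least $\sqrt{\mu(y)W_y\,\mu(y')W_{y'}}$. If $D_0$ counts disagreements outside $S$, then

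$$
\mathbb P(Y=y,Y'=y')
=\int\frac{\mu(y)W_y\,\mu(y')W_{y'}}{\sum_z\mu(z)W_z}
\le\sqrt{\mu(y)\mu(y')}\,\rho_t^{D_0(y,y')}.
$$

By Lemma D.1, $\mathbb E\exp(co_tD_0)\le\exp(H)$. Jensen's inequality gives the first assertion. The second follows by integrating $\mathbb P(co_tD_0>H+u)\le\exp(-u)$. ∎

### D.2 Proof of Proposition 3.6

*Proof.* For a categorical law $q$, put $\Gamma(q)=1-\sum_aq(a)^2$. This is the probability that two independent draws differ, and it is concave in $q$.

**Claim.** For any channel as in the proposition,

$$
\sum_i\mathbb E\,\Gamma\big(\mathbb P(Y_i\in\cdot\mid X_{-i})\big)\le\frac{I(Y;X)}{1-\rho}. \tag{10}
$$

*Proof of the claim.* Let $\bar W=\sum_aq(a)W_a$. With input law $q$, one channel use has mutual information

$$
\begin{aligned}
\sum_aq(a)\mathrm{KL}(W_a\|\bar W)
&\ge\sum_aq(a)\operatorname{Hel}^2(W_a,\bar W)\\
&\ge\frac12\sum_{a,a'}q(a)q(a')\operatorname{Hel}^2(W_a,W_{a'})
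\ge(1-\rho)\Gamma(q).
\end{aligned}
$$

The middle inequality holds because the mean minimizes mean squared distance in $L^2$. Apply this bound conditionally on $X_{-i}$. Conditional independence of the observations gives

$$
I(Y_i;X_i\mid X_{-i})=I(Y;X_i\mid X_{-i})\le I(Y;X_i\mid X_{<i}).
$$

Summing over $i$ proves the claim.

The two laws in the proposition coincide if $|S|\le1$. Otherwise, draw $Y'_S$ and $A_S$ from them, independently of $Y$ given $(X,S)$. For fixed $S$ and $i\in S$, put $\Gamma_i(S)=\mathbb E\,\Gamma(\mathbb P(Y_i\in\cdot\mid X_{S^c}))$. Then

$$
\mathbb P(Y_i'\ne Y_i\mid S)=\Gamma_i(S),\qquad \mathbb P(A_i\ne Y_i\mid S)\le\Gamma_i(S),
$$

where the inequality follows from concavity. The expected total variation is therefore at most

$$
2\,\mathbb E\Big[\mathbf 1\{|S|\ge2\}\sum_{i\in S}\Gamma_i(S)\Big]
\le2\delta^2\sum_j\sum_{i\ne j}\mathbb E[\Gamma_i(S)\mid i,j\in S].
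$$

For fixed $j$, apply (10) to $Y_{-j}$ and the channel that additionally erases each observation with probability $\delta$. Its coefficients are at most $\delta+(1-\delta)\rho$. Its mutual information is at most the Shannon entropy of $Y$. The inner sum is thus at most $\mathsf H(\mu)/((1-\delta)(1-\rho))$, and the result follows. ∎

### D.3 The error of one step

**Lemma D.3.** *Let $Z$ be a finitely supported random vector, and let $g$ be an independent standard Gaussian vector. With an absolute constant $C$,*

$$
\operatorname{Hel}^2(\mathcal L(Z+g),\mathcal L(g))
\le\min\Big\{\tfrac14\mathbb E|Z|^2,\ C\big(|\mathbb EZ|^2+\mathbb E|Z|^4\big)\Big\}.
$$

*Proof.* For a deterministic shift $z$, the squared distance is $2(1-\exp(-|z|^2/8))$. Convexity gives the first bound.

Replacing $Z$ by $\tilde Z=Z\mathbf 1\{|Z|\le1\}$ changes the law by at most $\mathbb E|Z|^4$ in total variation. For an independent copy $\tilde Z'$,

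$$
\chi^2(\mathcal L(\tilde Z+g)\|\mathcal L(g))
=\mathbb E\exp\langle\tilde Z,\tilde Z'\rangle-1
\le|\mathbb E\tilde Z|^2+\mathbb E|Z|^4,
$$

because $\exp(u)\le1+u+u^2$ for $|u|\le1$. Also, $|\mathbb E\tilde Z|^2\le2|\mathbb EZ|^2+2\mathbb E|Z|^4$. The triangle inequality gives the second bound. ∎

**Lemma D.4.** *Consider a step $[s,r]$ with $\delta\le1/2$, and put $\eta=\delta/(\sigma^2(1-r))$. For each sampler kernel $K$, there is a kernel $P$ that maps $\mathcal L(X_s)$ to $\mathcal L(X_r)$ and has the following property. For $s>0$, the error $\mathcal E=\mathbb E\operatorname{Hel}^2(P(X_s,\cdot),K(X_s,\cdot))$ satisfies*

$$
\mathcal E_{\rm full}\le C\frac{\eta^2H^2}{o_s^2},\qquad
\mathcal E_{\rm LOO}\le C\Big[\frac{\eta^2H^2}{o_s^2}+\eta L\delta\Big(1+\frac H{o_s}\Big)+\frac{L\delta^2H}s\Big].
$$

*For $s=0$, both errors are at most $CL\delta$.*

*Proof.* Define $P$ as follows. Draw the clocks. Then draw $Y'$ from the posterior given $x$ for the full sampler, or given $x_{S^c}$ for the LOO sampler. Apply the exact conditional transition with endpoint $Y'$.

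For every value of the clocks, $(Y',X_{S^c,s})$ has the law of $(Y,X_{S^c,s})$. The conditional transition does not use $x_S$. Hence $P$ produces $\mathcal L(X_r)$.

Put $\eta_i=(1-\alpha_i)/(\sigma^2(1-r))\le\eta$ and $Z_i=\sqrt{\eta_i}\,(e(Y_i')-m_i)$. The kernel $P$ is obtained from (2) by replacing $(A_S,g)$ with $(Y'_S,Z+g)$. Given $x$ and the clocks, the squared Hellinger distance is therefore at most $2\mathcal E_1+2\mathcal E_2$, where

$$
\mathcal E_1=\operatorname{Hel}^2(\mathcal L(Y'_S),\mathcal L(A_S)),\qquad
\mathcal E_2=\mathbb E\operatorname{Hel}^2(\mathcal L(Z+g\mid Y'_S),\mathcal L(g)).
$$

For $s=0$, use $\mathcal E_1\le2\cdot\mathbf 1\{S\ne\varnothing\}$ and $\mathcal E_2\le C\eta L$. Now let $s>0$.

*The LOO sampler.* Proposition 3.6 and Lemma D.1 give $\mathbb E\mathcal E_1\le CL\delta^2H/s$.

If $S=\varnothing$, then $Z$ is centered given $x$. Lemmas D.2 and D.3 and Jensen's inequality bound the average of $\mathcal E_2$ by $C\eta^2H^2/o_s^2$.

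For fixed $S\ne\varnothing$, use $m=\mathbb E[E(Y)\mid X_s]$ to obtain

$$
\mathbb E|Z|^2\le\eta\,\mathbb E|E(Y')-E(Y)|^2\le C\eta(|S|+H/o_s).
$$

Apply the first bound of Lemma D.3 and $\mathbb P(S\ne\varnothing)\le\mathbb E|S|=L\delta$.

*The full sampler.* Fix $x$ and a reference string $y^*$. Define a linear map on measures on $\mathcal V^S$ by

$$
\mathcal T[y]=[y^*_S]+\sum_{i\in S}\big([(y^*_S)^{i\leftarrow y_i}]-[y^*_S]\big),
$$

where $[y]$ is a point mass and $i\leftarrow y_i$ denotes coordinate replacement. The image of a probability law depends only on its one-position marginals. These marginals agree for $Y'_S$ and $A_S$.

If $y$ differs from $y_S^*$ at $b$ positions, then $\|[y]-\mathcal T[y]\|_1$ is zero for $b\le1$ and $2b$ otherwise. In both cases it is at most $2b(b-1)$. Apply this to both destination laws and average over $S$:

$$
\mathbb E_S\,\mathcal E_1\le2\delta^2\,\mathbb ED(Y',y^*)^2+2\delta^2\big(\mathbb ED(Y',y^*)\big)^2.
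$$

Taking $y^*$ to be an independent posterior sample $Y''$ gives the bound $4\delta^2\mathbb ED(Y',Y'')^2$.

For $\mathcal E_2$, fix the clocks and put $\varphi(Y'_S)=\mathbb E[Z\mid Y'_S]$. This variable is centered, so

$$
\mathbb E|\varphi(Y_S')|^2=\tfrac12\mathbb E|\varphi(Y_S')-\varphi(Y_S'')|^2
\le2\eta\,\mathbb E\big[|E(Y')-m|^2\mathbf 1\{Y'_S\ne Y''_S\}\big].
$$

The indicator has average at most $\delta D(Y',Y'')$ over $S$. Jensen's inequality gives $\mathbb E|E(Y')-m|^4\le C\,\mathbb ED(Y',Y'')^2$. By Cauchy–Schwarz and Lemma D.3, the average of $\mathcal E_2$ is at most $C(\eta\delta+\eta^2)\mathbb ED(Y',Y'')^2$.

Finally, use $\delta\le\sigma^2\eta$, average over $x$, and apply Lemma D.2. ∎

### D.4 Proof of Theorem 3.2

*Proof.* Let $Q=LH$ for the LOO sampler and $Q=H^2$ for the full sampler. Take $M=\lceil C_1Q\log^2L\rceil$, where $C_1\ge1$ will be chosen last. For large $L$, we have $\log^4L\le M\le L^3$.

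Set $t_1=L^{-2}$, and space $\log o_{t_1},\ldots,\log o_{t_M}$ equally. Their spacing $h$ satisfies $h\le C\log L/M=o(1)$. On every step $[s,r]$ after the first,

$$
\delta=r(1-\exp(-h))\le Chs,\qquad\eta\le Cho_s. \tag{11}
$$

Put $t_*=1-c_*/\log L$. Choose $c_*>0$ so small that, for large $L$ and all $t\ge t_*$, the bound (4) at $u=\Delta/8$ is at most $L^{-5}$, and

$$
\exp\Big(-\frac{\Delta^2}{8\sigma^2(1-t)}\Big)\le\beta:=L^{-20}.
$$

Let $J$ be the first index with $t_J\ge t_*$.

**Claim 1.** At $t_J$, the sampler's law is within $C/\sqrt{C_1}+o(1)$ of $\mathcal L(X_{t_J})$ in total variation.

*Proof of Claim 1.* Before $t_*$, we have $o_s\le C\log L\le CH$. Also $H\le CL$. By (11) and Lemma D.4, each step after the first has error at most $Ch^2Q$. The first has error at most $C/L$. Apply (9) and $Mh^2Q\le C/C_1$.

**Claim 2.** Started from $\mathcal L(X_{t_J})$, the sampler has output error at most $C/C_1+o(1)$.

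*Proof of Claim 2.* Draw $(Y,X_{t_J})$ from the conditional path. Restart the decomposition (3), taking $\bar x_i\in\{t_Je(Y_i),e(Y_i)\}$ to be the center of the sampled component of (1). The bound (4) remains valid. With probability $1-o(1)$, we thus have $|n_i|\le\Delta/8$ at all positions and remaining grid times.

Define auxiliary strings by $Y^{(J)}=Y$. For the full sampler, keep this string fixed. For the LOO sampler, obtain $Y^{(j+1)}$ by jointly resampling the positions in the reset set $S$ from $\mu(\cdot\mid Y^{(j)}_{S^c})$. In both cases, every $Y^{(j)}$ has law $\mu$. Moreover,

$$
\mathbb ER_\beta(Y)\le(1+|\mathcal V|\sqrt\beta)^L-1\le CL^{-9}.
$$

By Markov's inequality, $R_\beta(Y^{(j)})\le L^{-4}$ for all $j$ with probability $1-o(1)$.

On these events, we couple destinations so as to maintain

$$
|\bar x_i-e(Y_i^{(j)})|\le\Delta/8\qquad\text{for all }i. \tag{12}
$$

This holds at $J$, since $(1-t_J)e_{\max}\le\Delta/8$ for large $L$.

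Suppose it holds at $j$. Then $x_i$ is within $3\Delta/8$ of each component center for $Y_i^{(j)}$ in (1). It is at least $5\Delta/8$ from the corresponding center for any other token. Every component has variance at most $\sigma^2(1-t_j)$, so the likelihood ratios are at most $\beta$. Lemma B.1 therefore applies with error $L^{-4}$.

For the full sampler, each destination equals $Y_i^{(j)}$ except with probability $L^{-4}$. For the LOO sampler, each destination can be coupled to a draw from $\mu(\cdot\mid Y^{(j)}_{-i})$ with the same error. Proposition 3.6 with $X=Y$ and $\rho=0$ couples these independent draws to $Y_S^{(j+1)}$, with average error at most $4L\delta_j^2H$.

When the destinations agree, (12) holds at $j+1$. For a position without a reset, both $\bar x_i$ and $m_i$ lie within $\Delta/8$ of $e(Y_i^{(j)})$. For a reset position, $|\bar x_i'-e(A_i)|\le2e_{\max}\delta_j\le\Delta/8$.

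The total probability of a destination disagreement on the stated events is at most $L^{-3}\Lambda+CMh^2Q\le C/C_1+o(1)$. In the absence of one, the final state decodes to $Y^{(M)}\sim\mu$. This proves Claim 2.

The two claims bound the output error by $C/\sqrt{C_1}+C/C_1+o(1)$. This is at most $\varepsilon$ for a sufficiently large constant $C_1$ and all large $L$. ∎
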